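# Gaussian elimination for stochastic games with real data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that solves a stopping turn-based stochastic game exactly, for arbitrary real rewards and transition probabilities. For a game of size $n$ and directed treewidth $w$, the expected number of arithmetic operations is $\exp(O(\sqrt w\log^2 n+\log^4 n))$. This is quasipolynomial, with no dependence on the numerical data, whenever $w$ is polylogarithmic. States that stop with probability at least $2^{-b}$ can be omitted from the width at a cost polynomial in $b$. The method extends to mean payoff, and it computes the values of simple stochastic games with $k$ random vertices in $n^{O(\sqrt k+\log^2 n)}$ expected operations. We do not obtain a strongly polynomial algorithm, or a quasipolynomial bound for arbitrary graphs.

## 1 Introduction

How much of the work of solving a stochastic game is due to its probabilities? The recent solution of Smale's ninth problem [19] gives a strongly polynomial algorithm when only one player has choices. For two players, its bound is polynomial in the size of the game and the bit lengths of the probabilities. That paper asks whether the second dependence can be removed [19, §10]. We remove it at quasipolynomial cost for every game of polylogarithmic directed treewidth. This is a partial answer, and the question for arbitrary graphs is not settled here.

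Each state of a game belongs to Max or Min and has at least one action. An action $a$ has a real reward $r_a$ and a nonnegative row $P_a$ of transition probabilities with sum at most one. With the remaining probability the play stops. The game is *stopping* if every choice of one action per state stops the play almost surely. Max maximizes the expected total reward and Min minimizes it. The *graph* of the game has an arc $i\to j$ when some action at $i$ moves to $j$ with positive probability. Let $n\ge2$ be the total number of states and actions.

**Theorem 1 (Games of small directed treewidth).** *Given a stopping game with real data and an integer $b\ge1$, delete from its graph every state at which all actions stop with probability at least $2^{-b}$. Let $w$ be the directed treewidth of the remaining graph, taken to be zero if it is empty. A randomized algorithm, which is not given $w$, returns the exact values and optimal policies for both players in an expected number of steps at most*
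$$b^{O(1)}\exp\bigl(O(\sqrt w\,\log^2 n+\log^4 n)\bigr).$$

A step is an exact field operation or comparison on scalars, or a bit operation on indices and random bits. The answer is always correct. We do not claim polynomial bit length for intermediate numbers on rational input.

Directed treewidth [11] is at most the treewidth of the underlying undirected graph and can be far smaller. It is zero for every acyclic graph. The theorem therefore allows dense acyclic parts of any depth, joined by many nested loops.

**How the algorithm finds the values.** The value equations use maxima, minima and nonnegative linear combinations. Variables can be eliminated from such equations much as from a linear system, but each elimination multiplies the numbers of choices. After each elimination we keep a small random sample of the choices and solve the sampled equations recursively. Reweighting the omitted choices recovers the exact solution after polynomially many samples.

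The running time is consequently exponential in the number of successive elimination stages. The number of variables removed in one stage need not be small. Most of the proof arranges the eliminations so that few stages suffice.

### 1.1 Consequences

Letting a discount vanish gives the bound $\exp(O(\sqrt w\log^2 n+\log^4 n))$ for stochastic mean-payoff games whose whole graph has directed treewidth $w$ (Corollary 3).

In a simple stochastic game the players move deterministically and chance acts only at designated random vertices. With $k$ random vertices and arbitrary real distributions, we compute the values in $n^{O(\sqrt k+\log^2 n)}$ expected steps, on any graph (Corollary 4). The same bound gives an exact fixed point of a self-map of $[-1,1]^k$ computed by a circuit of minima, maxima and nonexpansive affine gates with real coefficients (Corollary 5). The polynomial algorithm for circuits in [19, Proposition 10] requires rational slopes and counts their bits.

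### 1.2 Earlier approaches

Random pivoting solves games in subexponential time independently of their data [16, 8, 22]. The exponent is roughly the square root of the number of states. Theorem 1 replaces that number by the directed treewidth, up to logarithmic terms. For $w$ comparable to $n$ it gives no improvement. With a fixed discount, strategy iteration is strongly polynomial [9].

**Structure in the graph.** Chatterjee, Meggendorfer, Saona and Svoboda [3] solve games of *undirected* treewidth $t$ in time $n^{O(t\log n)}$. Their algorithm is deterministic and is faster than ours for constant $t$. Theorem 1 covers directed width and takes the square root of the width in the exponent. Auger, Coucheney and Strozecki [1] treat bounded feedback vertex sets by nested bisection, whose cost depends on the precision.

For simple stochastic games with $k$ random vertices, Gimbert and Horn [7] enumerate $k!$ orders, and the randomized algorithm of [2] reduces the dependence to $2^{O(k)}$. Corollary 4 improves on the latter when $k$ exceeds a sufficiently large multiple of $\log^3 n$. Lu, Xiao and Fang [15] obtain $n^{O(2^k)}$ operations for the more general mean-payoff games with $k$ random vertices, which Corollary 4 does not cover.

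**Elimination and search.** Alternating elimination with pruning goes back at least to Hochbaum and Naor's algorithm for two variables per inequality [10]. Our elimination order is a directed form of nested dissection. The use of a shallow computation to save oracle calls is Megiddo's [17]. Its multidimensional forms [5, 18] have cost exponential in the number of parameters. We prune instead by Clarkson's reweighting [4], analyzed by the sampling lemma of Gärtner and Welzl [6]. The new point is that this pruning can be nested between parallel elimination stages, at polynomial cost per stage however many variables remain.

**Contents**

1. Introduction
2. Elimination with choices
3. Keeping the tables small
4. Eliminating many variables at once
5. Layers from directed treewidth
6. States that stop quickly
7. Vanishing discounts
8. Further questions

## 2 Elimination with choices

### 2.1 Which equations survive elimination?

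A *form* is an affine function $f(x)=c+p\cdot x$ with $p\ge0$. A *row* is a nonempty list of forms, and a *table* is a nonempty list of rows. A *system* assigns a table $T_u$ to each of finitely many nodes $u$. Its equations are
$$x_u=F_u(x),\qquad F_u(x)=\max_{\rho\in T_u}\ \min_{f\in\rho}f(x).$$
Its graph has an arc $u\to j$ when some form at $u$ has $p_j>0$. The system is *transient* if some vector $\xi>0$ satisfies
$$p\cdot\xi<\xi_u\qquad\text{for every form at every node }u.\tag{2.1}$$
The vector $\xi$ is used only in proofs. A *subsystem* is obtained by deleting rows and forms while keeping all tables and surviving rows nonempty. Subsystems inherit transience.

**Lemma 2.1 (Comparison).** *A transient system has a unique solution $x^*$. If $y\le F(y)$, then $y\le x^*$. If $y\ge F(y)$, then $y\ge x^*$.*

*Proof.* The map $F$ preserves order. By (2.1) it is a contraction in the norm $\max_u|x_u|/\xi_u$. Its iterates from any point converge to the unique fixed point. They increase in the first case and decrease in the second. □

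A game gives a system with one row per action at a Max state and a single row at a Min state. For a stopping game this system is transient. Indeed, choose one action per state to maximize the sum of the entries of $\xi=(I-P)^{-1}\mathbf 1$. If an action $a$ at $i$ had $1+P_a\xi>\xi_i$, switching to it would give a matrix $P'$ with
$$\xi'-\xi=(I-P')^{-1}(\mathbf 1+P'\xi-\xi)\ge0,\qquad \xi'\ne\xi,$$
contrary to the choice. Hence $P_a\xi\le\xi_i-1$ for every action. By Shapley's argument [20], the solution is the value vector, and actions attaining the extrema there form optimal policies.

### 2.2 The order of elimination

A *layering* of a digraph $G$ is a partition of its vertices into $V_0,V_1,\dots,V_h$, with $h\ge1$ and empty parts allowed. Write $G_\ell$ for the subgraph induced by $V_\ell\cup\dots\cup V_h$. For $\ell\ge1$, let $w_\ell$ be the largest number of vertices of $V_\ell$ in one strong component of $G_\ell$. The *total width* is $W=w_1+\dots+w_h$. We eliminate $V_h$ first and keep $V_0$ to the end.

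**Theorem 2 (Elimination).** *Let a transient system with at most $n$ forms, $n\ge2$, be given together with a layering of its graph. A randomized algorithm computes its solution using an expected number*
$$n^{O(\sqrt W+h\log^2 n)}$$
*of steps and requests. Each request asks for the solution of a transient system on $V_0$ with $n^{O(1)}$ forms.*

*If all the original forms have coefficient sum $\sum_jp_j\le1$, and those at $V_0$ have coefficient sum at most $1-\gamma$, then all requested forms have coefficient sum at most $1-\gamma$.*

For example, if $G-V_0$ is acyclic, take $h=1$. An acyclic part of any depth is then removed at cost $n^{O(\log^2 n)}$, regardless of the size of $V_0$. If $V_0$ is empty, no requests are needed.

## 3 Keeping the tables small

Call a system on $N$ nodes *small* if it has at most $343N^4$ forms.

**Lemma 3.1 (Sampling).** *A transient system with $N$ nodes and at most $m$ forms, $m\ge2$, can be solved by requesting the solutions of $O(N^3\log^2m)$ small subsystems in expectation. The additional expected work is $(Nm)^{O(1)}$ per request.*

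*Proof.* We use one procedure in two versions. In the *row version*, the items are the rows, grouped by their nodes, and larger values are better. The value of a row is the minimum of its forms. In the *form version*, the items are the forms, grouped by their rows, and smaller values are better. Let $d$ be the number of groups.

A *selection* $R$ is a multiset of items meeting every group. It defines a subsystem, whose solution we denote by $y(R)$. An item *violates* $R$ if its value at $y(R)$ is strictly better than that of every selected item in its group. A *basis* of $R$ consists of one best selected item from each group, evaluated at $y(R)$. We need two facts.

(a) If $R'\subseteq R$ contains a basis of $R$, then $y(R')=y(R)$ and no item of $R$ violates $R'$. Indeed, $y(R)$ satisfies the equations for $R'$, and their solution is unique.

(b) Let $B^*$ be a basis of the set of all items. If no item of $B^*$ violates $R$, then $y(R)=x^*$ and no item violates $R$. In the row version, $y=y(R)$ satisfies
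$$F^{B^*}(y)\le y\le F(y),$$
where $F^{B^*}$ is the map of the subsystem $B^*$. Both maps have fixed point $x^*$ by (a), so Lemma 2.1 gives $y=x^*$. In the form version both inequalities are reversed, with the same conclusion. At $x^*$ the items of $B^*$ are best in their groups, so there are no violators.

**The procedure.** Fix one item from each group, and give every item weight one. In each round, draw $s=6d^2$ items independently with probabilities proportional to weight. Let $R$ consist of these and the fixed items, and obtain $y(R)$. If there are no violators, return $y(R)$, which is correct by (b). If the violators have at most a fraction $1/(3d)$ of the total weight, double their weights. Otherwise leave the weights unchanged.

**The number of rounds.** The expected fraction of violating weight is the probability that one further draw violates $R$. Fix a basis of the selection containing all $s+1$ draws. It uses at most $d$ of their positions. By (a), a draw in any other position does not violate the selection obtained by removing it. By symmetry the probability is at most $d/(s+1)<1/(6d)$. Markov's inequality shows that each round returns or doubles with probability at least one half.

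By (b), every doubling includes an item of $B^*$. After $q$ doublings we therefore have
$$2^{q/d}\le\text{total weight}\le m\,e^{q/(3d)}.$$
Since $\ln2-1/3>1/3$, this gives $q\le3d\ln m$. The expected number of rounds is $O(d\log m)$. The weights are integers bounded by $m^2$, so rejection sampling implements the draws with random bits.

Run the row version with $d=N$. Each of its subsystems has at most $N+6N^2\le7N^2$ rows. Solve each by the form version, with $d\le7N^2$. The resulting requests have at most $7d^2\le343N^4$ forms. Multiplying the two bounds on rounds proves the lemma. □

### 3.1 A sequence of stages

A *stage* transforms a small transient system into another transient system, from whose solution the first solution can be recovered. The new system may have many forms and a different set of nodes.

Suppose $D$ stages are prescribed. Apply Lemma 3.1 to the input. To answer one of its requests, apply the first stage and run Lemma 3.1 on the result. Answer those requests using the second stage, and continue. Each call returns the exact solution of the system it was given.

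Assume that all systems have at most $N$ nodes and $m$ forms, and that a stage and its recovery take $(Nm)^{O(1)}$ steps. The expectation in Lemma 3.1 is bounded for every input, so the bounds multiply by conditioning. The expected number of requests after the last stage is at most
$$(CN^3\log^2m)^{D+1}\tag{3.1}$$
for an absolute constant $C$. The expected work is at most $(Nm)^{O(1)}$ times this quantity. Only $\log m$ enters the branching, so a single stage may create very large tables.

From now on, sampling takes place between consecutive stages. It only deletes rows and forms, and so never creates an arc.

## 4 Eliminating many variables at once

### 4.1 A block of variables

**Lemma 4.1 (Block elimination).** *Consider a transient system on $N$ nodes with at most $M$ forms per table. Let $B$ be a set of $t$ nodes and let $u$ be any node, possibly in $B$. In $(NM^{t+1})^{O(1)}$ steps one can construct a new table for $u$, with at most $M^{t+1}$ forms and no variable from $B$, with the following properties.*

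1. *The solution $x^*$ satisfies the new equation at $u$.*
2. *The new forms satisfy (2.1) with the same $\xi$.*
3. *Every new arc $u\to j$ comes from an old walk from $u$ to $j$ whose interior lies in $B$.*
4. *If all forms at $B$ have coefficient sum at most one, the largest coefficient sum at $u$ does not increase.*

*Proof.* Write $z$ for the variables outside $B$. Let $\alpha$ choose one row at each node of $B$, and let $\beta$ choose one form from each of those rows. The chosen equations have the shape $x_B=c+Px_B+Qz$. By transience their solution is
$$x^{\alpha\beta}(z)=(I-P)^{-1}(c+Qz),\qquad (I-P)^{-1}=\sum_{i\ge0}P^i\ge0.$$
The new table has one row for each pair $(\rho,\alpha)$ with $\rho\in T_u$. That row contains the forms $f(x^{\alpha\beta}(z),z)$ for all $f\in\rho$ and all $\beta$. This gives the size bound, and the series gives property 3.

Fix $z$. Let $x^\alpha$ solve the equations on $B$ with only the rows $\alpha$ retained, and let $\bar x$ solve the full equations on $B$. Lemma 2.1 gives $x^\alpha\le x^{\alpha\beta}$ and $x^\alpha\le\bar x$. In the first inequality, forms attaining the minima at $x^\alpha$ give equality in every coordinate at once. In the second, rows attaining the maxima at $\bar x$ do the same. Thus every nondecreasing function $g$ satisfies
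$$\max_\alpha\min_\beta g(x^{\alpha\beta})=g(\bar x).$$
Apply this to $g=\min_{f\in\rho}f(\cdot,z)$ and maximize over $\rho$. The new table has value $F_u(\bar x,z)$. When $z$ is taken from $x^*$, we have $\bar x=x_B^*$. This proves property 1.

Finally, $P\xi_B+Q\xi_{\rm out}\le\xi_B$ implies $(I-P)^{-1}Q\xi_{\rm out}\le\xi_B$. Substitution therefore does not increase $p\cdot\xi$, which proves property 2. The same calculation with $\mathbf 1$ in place of $\xi$ proves property 4. □

One stage may replace many tables in this way, with a different block for each, computing all replacements from the old tables. Properties 1 and 2 show that the resulting system is transient and has the same solution.

### 4.2 Simultaneous substitution

Substituting for $t$ variables by Lemma 4.1 costs $M^{t+1}$. A balanced tree lets us substitute for all variables at once, sampling after every level of the tree.

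**Lemma 4.2 (Composition).** *Let a small transient system have node set $V$, with $|V|\le n$, and let $Z\subseteq V$. A sequence of $O(\log n)$ stages, each with $n^{O(1)}$ nodes and forms, leads to systems on $V$ with the following property. Every form at a node $u$ is obtained from an old form at $u$ by replacing each $x_z$, $z\in Z$, with an old form at $z$.*

*Proof.* The first stage expands each table into a tree of auxiliary nodes. For each form $c+p\cdot x$, make one leaf with the single form
$$c+\sum_{j\notin Z}p_jx_j.$$
For each $z\in Z$ with $p_z>0$, make another leaf whose table is the old table $T_z$ multiplied by $p_z$. Join these leaves by a balanced binary tree of additions. Join the forms of each row by a balanced tree of minima, and join the rows by a balanced tree of maxima. Finally, give $u$ the single form equal to the variable at the top of its tree.

An addition, minimum or maximum of two variables is itself a table. There are $O(n^5)$ nodes, each tree has depth $O(\log n)$, and the tables at the leaves involve only variables in $V$.

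The old solution, extended by evaluating the trees, solves the expanded system. To check transience, keep $\xi$ on $V$. Working upward, give each auxiliary node the largest value of $p\cdot\xi$ among its forms, plus $\eta>0$. At $\eta=0$, the weight at the top of the tree for $u$ is at most the largest $p\cdot\xi$ in the old table $T_u$, which is less than $\xi_u$. Hence (2.1) holds for small $\eta$.

In each later stage, take every tree node whose children are all leaves, counting $u$ as the root of its tree. Eliminate those children from its table by Lemma 4.1 and delete them. The blocks have at most two nodes, so the tables have polynomial size. No other node refers to a deleted child, and its value can be recovered by evaluating its table. After $O(\log n)$ stages only $V$ remains.

An addition adds one form from each child, while a minimum or maximum passes on forms from its children. Sampling cannot remove the sole form of an addition node. Every surviving form therefore has the stated origin. □

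### 4.3 Eliminating the layers

*Proof of Theorem 2.* Put $t=\max\{1,\lceil\sqrt W\rceil\}$. Process $\ell=h,h-1,\dots,1$. While processing layer $\ell$, we maintain two properties of the systems on the original nodes.

- No form involves a variable from a layer with index greater than $\ell$.
- Every arc comes from a walk in the original graph whose interior lies in $G_\ell$.

Both hold initially. Sampling preserves them, as do Lemmas 4.1 and 4.2 when $B,Z\subseteq V_\ell$.

Call the intersection of $V_\ell$ with a strong component of $G_\ell$ a *cluster*. A cycle of current arcs on $V_\ell$ expands to a closed walk in $G_\ell$. It therefore lies within one cluster.

**Removing the cycles.** Split each cluster into at most $\lceil w_\ell/t\rceil$ blocks of size at most $t$. In stage $i$, eliminate the $i$th block of each cluster from the tables of all nodes in that cluster. All clusters are handled in the same stage.

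A variable from an earlier block cannot reappear in the cluster. By property 3 of Lemma 4.1, a new arc into it would require an old arc into it from the same cluster. After $\lceil w_\ell/t\rceil$ stages there are no arcs within any cluster, including loops. The current graph $H$ is thus acyclic on $V_\ell$.

**Removing the acyclic part.** Apply Lemma 4.2 repeatedly with $Z=V_\ell$. After one application, an arc into $V_\ell$ comes from two consecutive old arcs, both ending in $V_\ell$. After $i$ applications it comes from a walk of $2^i$ arcs in $H$, with every vertex after the first in $V_\ell$. Those $2^i$ vertices are distinct by acyclicity. Once $2^i>n$, no form involves $V_\ell$. This takes $O(\log^2 n)$ stages and establishes the first property for the next layer.

After the last layer, all forms involve only $V_0$. Request the solution on $V_0$ and evaluate the other tables there. The assertion on coefficient sums follows from property 4 of Lemma 4.1 and the description of the forms in Lemma 4.2.

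The number of stages is
$$D\le\sum_{\ell=1}^h\Bigl(\lceil w_\ell/t\rceil+O(\log^2n)\Bigr)=O(\sqrt W+h\log^2n).$$
All systems have $N=n^{O(1)}$ nodes and $m=n^{O(t)}$ forms. Since $t\le n$, the base in (3.1) is polynomial in $n$. The expected work is $n^{O(D+t)}$, as required. □

For a planar game graph, recursive use of the planar separator theorem [14] gives $V_0=\varnothing$, $W=O(\sqrt n)$ and $h=O(\log n)$. Theorem 2 then solves a stopping game in $n^{O(n^{1/4})}$ expected steps.

## 5 Layers from directed treewidth

We use one fact about directed treewidth. A *haven of order $k$* assigns to every vertex set $Z$ with $|Z|<k$ a strong component $\beta(Z)$ of $G-Z$, so that $\beta(Z)\subseteq\beta(Z')$ whenever $Z'\subseteq Z$. Johnson, Robertson, Seymour and Thomas [11] proved that a digraph with a haven of order $k$ has directed treewidth at least $k-1$.

Suppose $G$ has directed treewidth $w$, and let $C$ be a nonempty vertex set. Then some $Z$ with $|Z|\le w+1$ leaves at most half of $C$ in each strong component of $G-Z$. Otherwise the components containing more than half of $C$ would form a haven of order $w+2$.

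Searching for $Z$ would cost $n^{w+O(1)}$. We instead find an approximate separator by the region-growing method of Leighton and Rao [12], and include the argument in the form needed here.

**Lemma 5.1.** *For a digraph with at most $n$ vertices and directed treewidth $w$, one can find in polynomial bit time a layering with $V_0=\varnothing$, $h=O(\log n)$ and $W=O((w+1)\log^2n)$.*

*Proof.* Let $C$ induce a strongly connected subgraph on $m$ vertices. We find $O((w+1)\log n)$ vertices whose deletion leaves strong components of size at most $5m/6$ in that subgraph. Applying this to every strong component of $G_\ell$, and taking the deleted vertices as $V_\ell$, proves the lemma.

For vertex lengths $\lambda\ge0$ on $C$, let $d(u,v)$ be the shortest length of a path in $C$, counting both endpoints. Minimize $\sum_v\lambda_v$ subject to
$$\sum_{v\in C}\min\{1,\ d(u,v)+d(v,u)\}\ge m/2\qquad(u\in C).\tag{5.1}$$
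Variables bounded above by the distances and by these minima turn this into a rational linear program of polynomial size. The indicator of the set $Z\cap C$ above is feasible. Thus the optimum $k$ satisfies $0<k\le w+1$. Add $k/m$ to every length. The total length is now $2k$, and (5.1) still holds.

Put $q=\lceil\log_2m\rceil$ and $\delta=1/(16(q+3))$. Delete the at most $2k/\delta$ vertices of length greater than $\delta$. While a strong component $C'$ with more than $5m/6$ vertices remains, choose $u\in C'$ and proceed as follows.

By (5.1), at least $m/3$ vertices satisfy $d(u,v)+d(v,u)\ge1/4$. Reversing the arcs for this iteration if necessary, at least $m/6$ satisfy $d(u,v)\ge1/8$. Let $d'(v)$ be the distance from $u$ within $C'$, and set $B(r)=\{v\in C':d'(v)\le r\}$. For $r<1/8$, this ball has at most $5m/6$ vertices.

The ball $B(\delta)$ contains $u$, so it has length at least $k/m$. Since the total length is $2k$, some odd $j\le2q+3$ satisfies
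$$\lambda\bigl(B((j+2)\delta)\bigr)\le2\lambda\bigl(B(j\delta)\bigr).$$
Every arc of $C'$ leaving $B(r)$ ends in
$$\partial(r)=\{v\in C':d'(v)-\lambda_v\le r<d'(v)\}.$$
For $j\delta\le r<(j+1)\delta$, we have $r<1/8$ and $\partial(r)\subseteq B((j+2)\delta)$. A vertex $v$ belongs to $\partial(r)$ on an interval of length $\lambda_v$. Averaging gives such an $r$ with
$$|\partial(r)|\le2\lambda(B(r))/\delta.$$
Find it by scanning the breakpoints, and delete $\partial(r)$.

Every strong component meeting $B(r)$ now lies inside it and is small enough. The balls from different iterations are therefore disjoint and nonempty. The process terminates after deleting at most $6k/\delta=O((w+1)\log n)$ vertices in all. □

## 6 States that stop quickly

It remains to solve the requested systems on $V_0$. Their graphs are arbitrary and their coefficients are real. We use the following result.

**Contraction theorem** ([19, Theorem 8]). *Let a self-map of $[-1,1]^N$ have Lipschitz constant at most $1-2^{-b}$ in the max norm. Suppose an oracle returns dyadic approximations in the cube, to any requested precision, of its values at dyadic points. A deterministic algorithm finds a point within $2^{-k}$ of the fixed point in bit time polynomial in $N,b,k$, including the bits exchanged with the oracle.*

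A variable-fixing argument in the manner of Tardos [21] and of [9] makes the answer exact.

**Lemma 6.1.** *A system with $m$ real forms, each of coefficient sum at most $1-2^{-b}$, can be solved exactly in $(mb)^{O(1)}$ steps.*

*Proof.* Put $\gamma=2^{-b}$. Choose one form at each node, and let $y$ solve these linear equations. With maxima over all nodes $u$ and all forms $f$ at $u$, set
$$R=\max|f(y)-y_u|,\qquad \Gamma=\max|f(x^*)-x_u^*|.$$
If $R=0$, return $y$. Otherwise, $x^*$ has residual at most $\Gamma$ in the chosen linear equations, so $\|x^*-y\|_\infty\le\Gamma/\gamma$. Hence
$$R\le\Gamma+2\|x^*-y\|_\infty\le3\Gamma/\gamma.$$

Since $\|F(y)-y\|_\infty\le R$, the map
$$z\longmapsto\frac{\gamma}{R}\Bigl(F\bigl(y+\tfrac R\gamma z\bigr)-y\Bigr)$$
sends the unit cube into itself and contracts by $1-\gamma$. Exact evaluation followed by binary search supplies its dyadic oracle. The contraction theorem with $k=2b+5$ gives $\hat x$ with
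$$\|\hat x-x^*\|_\infty\le\gamma R/32<\Gamma/8.$$

Choose a node $u$ and form $f$ maximizing $|f(\hat x)-\hat x_u|$. Each deviation at $\hat x$ is within $\Gamma/4$ of its value at $x^*$. The chosen one has magnitude at least $3\Gamma/4$, so $f(x^*)-x_u^*$ is nonzero and has the same sign.

If the sign is negative, the row containing $f$ does not attain the maximum at $x^*$. Delete that row. If it is positive, $f$ does not attain the minimum of its row, since that minimum is at most $x_u^*$. Delete $f$. In either case we obtain a subsystem with the same solution. Repeating at most $m$ times finishes the computation. □

*Proof of Theorem 1.* Let $V_0$ be the deleted states. Apply Lemma 5.1 to the remaining graph to obtain the other layers. Apply Theorem 2 with $\gamma=2^{-b}$, answering its requests by Lemma 6.1. The exponent of $n$ is
$$O(\sqrt W+h\log^2n)=O(\sqrt{w+1}\,\log n+\log^3n),$$
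which gives the stated bound. Comparing the actions at the exact solution gives optimal policies. □

## 7 Vanishing discounts

Suppose a game has data affine in a parameter $\tau$, and is stopping with a fixed graph for all small $\tau>0$. We can run Theorem 2, with $V_0=\varnothing$, on rational functions of $\tau$. Compare two functions by their signs just above zero, and reduce fractions by the polynomial Euclidean algorithm.

Only finitely many subsystems can occur at each of the finitely many stages. One sufficiently small $\tau>0$ therefore reproduces every comparison that any run could make. The symbolic algorithm has the same distribution of choices as the numerical algorithm at that $\tau$, and its output is valid for all small $\tau$.

By Cramer's rule, a stage multiplies the degrees of the coefficients by at most $n^{O(1)}$. Solutions and intermediate quantities have degree at most a further polynomial factor larger. With $D$ stages, a symbolic operation thus costs $n^{O(D)}$ real operations. The bound in Theorem 2 keeps its form.

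**Corollary 3 (Mean payoff).** *A turn-based stochastic mean-payoff game with real data, size $n$ and directed treewidth $w$ can be solved exactly in $\exp(O(\sqrt w\log^2n+\log^4n))$ expected steps.*

*Proof.* Here each transition row sums to one. Multiply all rows by $1-\tau$, use the layering of Lemma 5.1, and solve symbolically. This gives values $v(\tau)$ and policies optimal for every small $\tau>0$. Such policies are optimal for mean payoff, and the mean-payoff values are $\lim_{\tau\downarrow0}\tau v(\tau)$ [13]. □

**Corollary 4 (Few random vertices).** *Consider a simple stochastic reachability game of size $n$, not necessarily stopping, with $k$ random vertices having arbitrary real distributions. Its exact values can be computed in $n^{O(\sqrt k+\log^2n)}$ expected steps.*

*Proof.* Assign nonnegative payoffs $x$ to the random vertices and payoff one to the target. Play the deterministic game until one of these is reached, with payoff zero otherwise. Averaging its values over the successors of each random vertex defines a continuous monotone map $\Phi$. The values at the random vertices form its least nonnegative fixed point, $v=\lim_j\Phi^j(0)$.

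If Max can force a visit to a set of vertices in the deterministic game, she can do so within $n$ moves. Thus $n+1$ copies of the controlled vertices, indexed by the number of moves left, give an acyclic game of polynomial size computing $\Phi$.

Multiply the transitions at the random vertices by $1-\tau$. The resulting game is stopping. Put the random vertices in $V_1$ and all other states in $V_2$, so that $h=2$ and $W\le k+1$. Theorem 2 computes the solution $x(\tau)$ of $x=(1-\tau)\Phi(x)$. Comparison gives
$$\bigl((1-\tau)\Phi\bigr)^j(0)\le x(\tau)\le v\qquad(j\ge0).$$
Letting $\tau\downarrow0$ and then $j\to\infty$ shows that $x(\tau)\to v$. Evaluating the acyclic game gives the remaining values. □

**Corollary 5 (Circuits with real slopes).** *Let a circuit of size $n$ compute a self-map $f$ of $[-1,1]^k$. Suppose its gates are minima, maxima and affine functions $c+\sum_ja_jg_j$ with real coefficients and $\sum_j|a_j|\le1$. An exact fixed point can be found in $n^{O(\sqrt k+\log^2n)}$ expected steps.*

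*Proof.* Introduce nodes $g^+$ and $g^-$ for the value of each input or gate and for its negative. Negation exchanges minima and maxima. In an affine gate, write a term with negative coefficient as a positive multiple of the opposite node. Connect each output $o_i$ to its input by $x_i^\pm=(1-\tau)o_i^\pm$.

These equations define a stopping game in which every cycle meets one of the $2k$ input nodes. Use those nodes as $V_1$ and the gates as $V_2$. The fixed point $x(\tau)$ of $(1-\tau)f$ lies in the cube. Together with the gate values and their negatives, it gives the unique solution of the game. Theorem 2 computes it symbolically. Its coordinates are bounded rational functions, so they have limits at zero. By continuity the limit is fixed by $f$. □

## 8 Further questions

The factor $\exp(O(\log^4n))$ in Theorem 1 comes from $O(\log^3n)$ stages, each with polynomial branching. The search in [19, §6] obtains constant branching below its root by sharing weights between recursive calls. Can the weights in Lemma 3.1 be shared in a similar way, giving polynomial time for bounded directed treewidth? Can the sampling be made deterministic?

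For arbitrary graphs, the obstacle to this method is a large strongly connected block. Lemma 4.2 shortens walks through such a block, but exact elimination must account for arbitrarily many returns. Lemma 4.1 does so by listing the joint choices in the block. An exact elimination of a constant fraction of the variables in polylogarithmically many stages of polynomial size would give a quasipolynomial bound for all games with real data. We do not know such an elimination.

## References

[1] D. Auger, P. Coucheney, and Y. Strozecki, *Finding optimal strategies of almost acyclic simple stochastic games*, Proc. TAMC 2014.

[2] D. Auger, P. Coucheney, and Y. Strozecki, *Solving simple stochastic games with few random nodes faster using Bland's rule*, Proc. STACS 2019.

[3] K. Chatterjee, T. Meggendorfer, R. Saona, and J. Svoboda, *Faster algorithm for turn-based stochastic games with bounded treewidth*, Proc. SODA 2023.

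[4] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM **42** (1995), 488–499.

[5] E. Cohen and N. Megiddo, *Maximizing concave functions in fixed dimension*, in Complexity in Numerical Optimization, World Scientific, 1993.

[6] B. Gärtner and E. Welzl, *A simple sampling lemma: analysis and applications in geometric optimization*, Discrete Comput. Geom. **25** (2001), 569–590.

[7] H. Gimbert and F. Horn, *Solving simple stochastic games with few random vertices*, Log. Methods Comput. Sci. **5** (2009).

[8] N. Halman, *Simple stochastic games, parity games, mean payoff games and discounted payoff games are all LP-type problems*, Algorithmica **49** (2007), 37–50.

[9] T. D. Hansen, P. B. Miltersen, and U. Zwick, *Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor*, J. ACM **60** (2013), Art. 1.

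[10] D. S. Hochbaum and J. Naor, *Simple and fast algorithms for linear and integer programs with two variables per inequality*, SIAM J. Comput. **23** (1994), 1179–1192.

[11] T. Johnson, N. Robertson, P. D. Seymour, and R. Thomas, *Directed tree-width*, J. Combin. Theory Ser. B **82** (2001), 138–154.

[12] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM **46** (1999), 787–832.

[13] T. M. Liggett and S. A. Lippman, *Stochastic games with perfect information and time average payoff*, SIAM Rev. **11** (1969), 604–607.

[14] R. J. Lipton and R. E. Tarjan, *A separator theorem for planar graphs*, SIAM J. Appl. Math. **36** (1979), 177–189.

[15] T. Lu, H. Xiao, and Q. Fang, *A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions*, arXiv:2611.35463 (2026).

[16] W. Ludwig, *A subexponential randomized algorithm for the simple stochastic game problem*, Inform. and Comput. **117** (1995), 151–155.

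[17] N. Megiddo, *Applying parallel computation algorithms in the design of serial algorithms*, J. ACM **30** (1983), 852–865.

[18] C. H. Norton, S. A. Plotkin, and É. Tardos, *Using separation algorithms in fixed dimension*, J. Algorithms **13** (1992), 79–98.

[19] OpenAI, *Strongly polynomial linear programming*, preprint, November 24, 2026.

[20] L. S. Shapley, *Stochastic games*, Proc. Natl. Acad. Sci. USA **39** (1953), 1095–1100.

[21] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res. **34** (1986), 250–256.

[22] U. Zwick, *Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs*, arXiv:2607.06334 (2026).
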